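# Sharp Complexity of Smoothing Path Following for Absolute Value Equations with an $\ell_p$ Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the absolute value equation $Ax-|x|=b$ under the condition $\|A^{-1}\|_p\le 1-\delta$, where $1<p<\infty$ and $\delta>0$. The absolute value is smoothed by a bounded, even, unimodal density with finite first moment. If the tail mass of the density is of order $t^{-p}$, a generalized Newton method reaches relative residual $\epsilon$ after $O(n^{1/p}\log(n/(\delta\epsilon)))$ linear systems, for fixed $p$ and density, and terminates finitely. For $p>2$ this is below the $\sqrt n$ of interior point methods. We then classify all these densities for methods that follow the smoothing path by line segments, within a fixed multiplicative band around one common smoothing parameter. For tail mass of order $t^{-p}$, reducing the parameter by a small factor $\epsilon\ge\exp(-cn^{1/p})$ takes $\Theta(n^{1/p}\log(1/\epsilon))$ segments in the worst case. For every other density, a constant factor already takes exponentially many. In particular, when the singular values of $A$ exceed 1, the Chen-Harker-Kanzow-Smale function is optimal in this model, while the neural networks and the uniform smoothing functions are exponentially worse.

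**Keywords** Absolute value equation · Generalized Newton method · Smoothing function · Iteration complexity · Lower bound

## 1 Introduction

We ask how many Newton steps are needed to solve the absolute value equation (AVE)

$$F(x):=Ax-|x|-b=0, \tag{1}$$

where $A\in R^{n\times n}$ and $b\in R^n$. The AVE is equivalent to the linear complementarity problem (LCP). It has a unique solution for every $b$ exactly when the interval matrix $[A-I,A+I]$ is regular; see [1, 2].

Zhang and Wei [3] combined the semismooth Newton step of Mangasarian [4] with the smoothing Newton step of [5], and proved global and finite convergence under regularity. As in [6], their smoothing function is the convolution of $|\cdot|$ with an arbitrary density. They tested the neural networks, the Chen-Harker-Kanzow-Smale (CHKS) and the uniform densities. Their theorem gives no iteration bound and makes no distinction between densities. They also singled out two sufficient conditions for regularity:

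(i) the spectral radius $\varrho(|A^{-1}|)$ is less than 1;

(ii) the singular values of $A$ exceed 1.

Condition (ii) says that $A^{-1}$ is a contraction in the 2-norm, and (i) implies that it is one in a weighted $\infty$-norm. We work with the scale between them, and assume throughout that

$$\|A^{-1}\|_p\le 1-\delta,\qquad 1<p<\infty,\quad 0<\delta<1. \tag{2}$$

Under (2), the standard bound for the Picard iteration is proportional to $1/\delta$. The semismooth Newton method converges if $\|A^{-1}\|_p<1/3$ [7]. The bounds for noninterior path following in [8] and for single sign flips in [9] grow at least polynomially with the conditioning. Bounds that are logarithmic in the conditioning come from interior point methods. For monotone LCPs, which cover $p=2$, these take $O(\sqrt n)$ steps per digit [10], also when written with the CHKS function [11]. Recent work improves the dependence on the handicap of the LCP [12, 13], but not the factor $\sqrt n$. Vladu [14] lowered this factor to $n^{1/3}$ for symmetric M-matrices.

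We show that the tail of the density has to match the norm in (2).

- If the tail mass is of order $t^{-p}$, then $O(n^{1/p})$ Newton steps halve the smoothing parameter, whatever $A$, $b$ and $\delta$ are. This gives a finitely convergent method whose cost depends only logarithmically on $\delta$ (Theorem 2.1).
- Among methods whose line segments stay in a fixed multiplicative band around the smoothing path, no density improves on the order $n^{1/p}$. Every bounded, even, unimodal density with finite first moment and any other tail needs exponentially many segments in the worst case (Theorem 3.1).

The upper bound is known for $p=2$, and its interest is for $p>2$; see Remark 2.1. To our knowledge, the classification of densities is new even for $p=2$.

Our upper bound follows the short-step pattern of [10], with an $\ell_p$ inequality in place of monotonicity. The lower bounds count segments in a neighborhood of a path, as in [15]. They use repeated folding, a device familiar from worst-case examples for pivoting [16] and for deep networks [17]. Many copies of one variable are used to displace the path, much as redundant constraints are used in [18]. An earlier lower bound of order $n^{1/3}$ for interior point methods is in [19].

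Section 2 gives the method and its complexity, and Sect. 3 compares the smoothing functions. We write $q=p/(p-1)$. Products, quotients, powers and scalar functions of vectors are taken componentwise. We put $D_x=\mathrm{diag}(\mathrm{sign}(x))$ and $t_+=\max\{t,0\}$.

## 2 Generalized Newton Method

**Proposition 2.1** *Under* (2), *the interval matrix $[A-I,A+I]$ is regular, the AVE has a unique solution $x^*$, and $\delta\|x-x^*\|_p\le\|F(x)\|_p$ for all $x$. Let $b\ne0$ and $\xi=\min\{|x_i^*|:x_i^*\neq0\}$. If $\|x-x^*\|_\infty<\xi$, then $x^*=(A-D_x)^{-1}b$.*

*Proof* By (2), $\|Ah\|_p\ge(1+\delta)\|h\|_p$ for all $h$. This gives regularity. The map $x\mapsto A^{-1}(|x|+b)$ is a contraction, so $x^*$ exists and is unique. Moreover,
$$\|F(x)\|_p\ge\|A(x-x^*)\|_p-\|x-x^*\|_p\ge\delta\|x-x^*\|_p.$$
The last assertion is the sign match property of [3, Lemma 2.1]: we have $D_xx^*=|x^*|$, and hence $(A-D_x)x^*=b$. □

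Condition (2) with $p>2$ does not imply (i). It can hold for discretizations that violate the maximum principle.

*Example 2.1* Let $(L_kv)_i=2v_i-v_{i-k}-v_{i+k}$, with cyclic indices and $n\ge5$. Let $M=\sigma I+16L_1-L_2$ with $0<\sigma<4$. The obstacle problem $0\le z\perp Mz+g\ge0$ uses the fourth order stencil $(1,-16,30,-16,1)$. For small $h>0$, the substitution $z=|x|+x$, $h(Mz+g)=|x|-x$ turns it into an AVE with $A=(I-hM)^{-1}(I+hM)$.

We have the elementary bounds, of Stroock-Varopoulos type,
$$\tfrac59(s^3-t^3)^2\le(s-t)(s^5-t^5)\le2(s^3-t^3)^2 .$$
Together with $4L_1-L_2\succeq0$ and $16\cdot\frac59>8$, they give $\langle Mv,v^5\rangle\ge\sigma\|v\|_6^6$. Therefore
$$\|v+hMv\|_6^6-\|v-hMv\|_6^6\ge(12\sigma h-O(h^3))\|v\|_6^6,$$
and (2) holds with $p=6$ for small $h$. Condition (i) fails, because $|A^{-1}|$ is circulant with row sums $1+2h(4-\sigma)+O(h^2)$.

*Remark 2.1* Polynomial solvability under (2) can be obtained by a change of density, in the spirit of [20]. Put $B=A^{-1}$, and suppose that no positive diagonal $W$ satisfies $B^TWB\prec W$. By separation, some nonzero $X\succeq0$ has $(BXB^T)_{ii}\ge X_{ii}$ for all $i$. A centered Gaussian vector $g$ with covariance $X$ then has $E\|Bg\|_p^p\ge E\|g\|_p^p>0$, which contradicts (2). Hence a rescaling, found by semidefinite programming, reduces (2) to the case $p=2$ and gives the factor $\sqrt n$. The method below needs no rescaling, and it has a smaller exponent when $p>2$.

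We call a probability density $\rho$ on $R$ *admissible* if it is bounded, even, nonincreasing on $[0,\infty)$, and $\kappa=\int|s|\rho(s)ds<\infty$. The three densities tested in [3] are admissible. The smoothing function is
$$Q(t,\mu)=\int_R|t-\mu s|\rho(s)ds,\qquad \mu>0 .$$
For $t\ge0$, define the tail mass and its integral by
$$\eta(t)=2\int_t^\infty\rho(s)ds,\qquad \psi(t)=\int_t^\infty\eta(s)ds .$$
Then $\eta(0)=1$ and $\psi(0)=\kappa$. With $\tau=|t|/\mu$, we have

$$Q=|t|+\mu\psi(\tau),\qquad Q_t=\mathrm{sign}(t)(1-\eta(\tau)),\qquad Q_\mu=\psi(\tau)+\tau\eta(\tau). \tag{3}$$

The derivative $Q_t$ is Lipschitz in $t$, with $Q_{tt}=2\rho(\tau)/\mu$ almost everywhere. Also, $Q=tQ_t+\mu Q_\mu$.

We say that $\rho$ is *$p$-matched* if $t^p\eta(t)$ stays between two positive constants as $t\to\infty$.

**Lemma 2.1** *For an admissible density, the following are equivalent:*

(a) *$\rho$ is $p$-matched.*

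(b) *$0<\liminf_{t\to\infty}t^{p-1}\psi(t)\le\limsup_{t\to\infty}t^{p-1}\psi(t)<\infty$.*

(c) *There is $K\ge1$ such that, for all $t\ge0$,*
$$\eta(t)\ge K^{-1}(1+t)^{-p},\qquad 2\rho(t)\le Kp(1+t)^{-p-1}. \tag{4}$$

*Proof* Integration gives (c) ⇒ (a) ⇒ (b). Assume (b), say $ct^{1-p}\le\psi(t)\le Ct^{1-p}$ for large $t$. By monotonicity, $t\eta(t)\le2\psi(t/2)$ and $t\rho(t)\le\eta(t/2)$. Hence $\rho(t)=O(t^{-p-1})$. Choose $a>1$ with $Ca^{1-p}\le c/2$. For large $t$,
$$(a-1)t\eta(t)\ge\psi(t)-\psi(at)\ge\tfrac c2t^{1-p}.$$
On bounded intervals, $\rho$ is bounded and $\eta$ is bounded away from zero. This proves (c). □

The model case is $\rho_p(s)=\frac p2(1+|s|)^{-p-1}$. It satisfies (4) with $K=1$, and
$$Q(t,\mu)=|t|+\frac{\mu^p}{(p-1)(\mu+|t|)^{p-1}} .$$

For the rest of this section we assume (4). Given $x$ and $\mu$, put
$$u=\mu+|x|,\qquad w=(\mu/u)^p,$$
so that $wu=\mu w^{1/q}$. From (3) and (4) we obtain $\kappa\le Kq$ and

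$$\frac{w_i^{1/q}}{Kp}\le Q_\mu(x_i,\mu)\le Kq\,w_i^{1/q}. \tag{5}$$

To find a starting point we use a second parameter $\omega\in[0,1]$. Let
$$f(x,\mu,\omega)=Ax-(1-\omega)Q(x,\mu)-b,$$
and let $f^0$ be the same function with $b=0$. The Jacobian $f_x=A-(1-\omega)\mathrm{diag}(Q_t(x,\mu))$ belongs to $[A-I,A+I]$. We measure residuals in the local norm
$$\|r\|_{x,\mu,\omega}=\mu^{-1}\big\|(\omega+w)^{-1/q}\,r\big\|_p .$$

The next lemma is the place where the tail and the norm meet.

**Lemma 2.2** *If $f_x(x,\mu,\omega)d=r$, then*
$$\big\|(\delta+\omega+w)^{1/p}d\big\|_p\le2K\mu\,\|r\|_{x,\mu,\omega}. \tag{6}$$
*In particular, $\|d/u\|_p\le2K\|r\|_{x,\mu,\omega}$.*

*Proof* Write $f_x=A-D$ and $\ell_i=(\omega+w_i)/(2K)\in(0,1]$. With $\eta_i=\eta(|x_i|/\mu)$, we get from (3) and (4) that
$$1-|D_{ii}|=\omega+(1-\omega)\eta_i\ge\max\{\omega,\eta_i\}\ge\ell_i .$$
Since $Ad=Dd+r$, convexity gives
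$$|(Ad)_i|^p\le\Big((1-\ell_i)|d_i|+\ell_i\frac{|r_i|}{\ell_i}\Big)^p\le(1-\ell_i)|d_i|^p+\ell_i^{1-p}|r_i|^p .$$
We sum over $i$ and use $\|Ad\|_p^p\ge(1+\delta)\|d\|_p^p$. This yields
$$\sum_i(\delta+\ell_i)|d_i|^p\le\sum_i\ell_i^{1-p}|r_i|^p,$$
which implies (6). The last assertion follows from $w^{1/p}=\mu/u$. □

Fix the constants

$$0<\beta\le\frac1{16K^3p},\qquad \theta=\frac{\beta}{16K^2q\,n^{1/p}},\qquad \Lambda=4K^2q\,(n/\delta)^{1/p}. \tag{7}$$

The number $\Lambda$ appears only in the analysis.

**Lemma 2.3** *Suppose that $\|f(x,\mu,\omega)\|_{x,\mu,\omega}\le\beta$, and let $d$ solve $f_x(x,\mu,\omega)d=-f(x,\mu,\omega)$. Then $\|f(x+sd,\mu,\omega)\|_{x+sd,\mu,\omega}$ is at most $2\beta$ for all $s\in[0,1]$, and at most $\beta/4$ for $s=1$.*

*Proof* Let $t=d/u$. By Lemma 2.2, $\|t\|_\infty\le\|t\|_p\le2K\beta\le1/(8p)$. Along the step, each $u_i$ therefore changes by a factor in $[1-\frac1{8p},1+\frac1{8p}]$. Hence $w_i$ stays above $e^{-1/8}$ times its initial value, and
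$$\|\cdot\|_{x+sd,\mu,\omega}\le e^{1/8}\|\cdot\|_{x,\mu,\omega}.$$
By (4), on the $i$th component of the step,
$$Q_{tt}\le Kp\,\frac{w_i}{u_i}\Big(1-\frac1{8p}\Big)^{-p-1}\le\frac43Kp\,\frac{w_i}{u_i}.$$
Thus $f(x+sd,\mu,\omega)=(1-s)f(x,\mu,\omega)+r$, where
$$|r_i|\le\tfrac23Kp\,t_i^2w_iu_i=\tfrac23Kp\,t_i^2\mu w_i^{1/q}.$$
It follows that $\|r\|_{x,\mu,\omega}\le\frac23Kp(2K\beta)^2\le\beta/6$. The norm in question is at most $e^{1/8}(1-s+\frac16)\beta$, which proves both bounds. □

**Lemma 2.4**

(a) *If $\|f(x,\mu,0)\|_{x,\mu,0}\le\beta/4$, then $\|f(x,\mu',0)\|_{x,\mu',0}\le\beta$ for all $\mu'\in[(1-\theta)\mu,\mu]$.*

(b) *If $\omega\in(0,1]$ and $\|f^0(x,1,\omega)\|_{x,1,\omega}\le\beta/4$, then $\|f^0(x,1,\omega')\|_{x,1,\omega'}\le\beta$ for $\omega'=(1-\theta)\omega$. Moreover, $1+\|x\|_\infty\le\Lambda$ and $\|Q(x,1)\|_p\le\Lambda$.*

*Proof* Note that $(1-\theta)^{-p}\le2$.

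(a) We have $\|r\|_{x,\mu,0}=\mu^{-p}\|u^{p-1}r\|_p$. Replacing $\mu$ by $\mu'$ thus increases the norm by a factor of at most 2. Since $w$ increases with $\mu$, (5) gives
$$0\le Q(x,\mu)-Q(x,\mu')\le\theta\mu Kq\,w^{1/q}.$$
The new residual therefore has norm at most $2(\beta/4+\theta Kq\,n^{1/p})\le\beta$.

(b) The identity $Q=tQ_t+\mu Q_\mu$ gives
$$f_x(x,1,\omega)\,x=f^0(x,1,\omega)+(1-\omega)Q_\mu(x,1).$$
By (5) and (6),
$$(\delta+\omega)^{1/p}\|x\|_p\le2K(\beta+Kq\,n^{1/p})\le3K^2q\,n^{1/p}.$$
Since $0\le Q(x,1)\le|x|+Kq$, we obtain the two bounds by $\Lambda$, and also
$$\omega^{1/p}\|Q(x,1)\|_p\le4K^2q\,n^{1/p}.$$
Passing to $\omega'$ changes $f^0$ by $-\theta\omega Q(x,1)$, and
$$\|\theta\omega Q(x,1)\|_{x,1,\omega}\le\theta\omega^{1/p}\|Q(x,1)\|_p\le\beta/4 .$$
The norm itself increases by a factor of at most $(1-\theta)^{-1}\le2$. This proves (b). □

As in [3], the method tries a semismooth step before each smoothing step.

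**Algorithm 2.1** Generalized Newton Method.

Let $b\ne0$, let $\rho$ satisfy (4), and take $\beta$ and $\theta$ as in (7).

Step 0. Set $x=0$ and $\omega=1$. While $\|f^0(x,1,0)\|_{x,1,0}>\beta/2$, replace $\omega$ by $(1-\theta)\omega$, and then replace $x$ by $x-f_x(x,1,\omega)^{-1}f^0(x,1,\omega)$. On leaving the loop, set
$$\mu_0=\frac2\beta\big\|(1+|x|)^{p-1}b\big\|_p,\qquad x^0=\mu_0x,\qquad k=0 .$$

Step 1. Solve $(A-D_{x^k})\hat x=b$. If $F(\hat x)=0$, terminate with $\hat x$.

Step 2. Set $x^{k+1}=x^k-f_x(x^k,\mu_k,0)^{-1}f(x^k,\mu_k,0)$.

Step 3. Set $\mu_{k+1}=(1-\theta)\mu_k$, increase $k$ by one, and go to Step 1.

The algorithm does not use $\delta$. All its linear systems have matrices in $[A-I,A+I]$.

**Theorem 2.1** *Suppose that* (2) *and* (4) *hold, that $b\neq0$, and that $\beta=1/(16K^3p)$. Let $\epsilon\in(0,1)$. After*
$$O\Big(K^5pq\;n^{1/p}\Big[p\log(2Kq)+\log\frac n{\delta\epsilon}\Big]\Big) \tag{8}$$
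*linear systems, Algorithm* 2.1 *has either terminated with $x^*$ or produced an iterate with $\|F(x^k)\|_p\le\epsilon\|b\|_p$. It terminates with $x^*$ within the bound* (8) *for $\epsilon=\delta\xi/(2\|b\|_p)$. The constant in* (8) *is absolute.*

*Proof* Initially $f^0(0,1,1)=0$. By Lemmas 2.3 and 2.4(b), the inequality $\|f^0(x,1,\omega)\|_{x,1,\omega}\le\beta/4$ holds at every test in Step 0. At these tests, $w_i\ge\Lambda^{-p}$ and $\|Q(x,1)\|_p\le\Lambda$. Since $f^0(x,1,0)=f^0(x,1,\omega)-\omega Q(x,1)$, we get
$$\|f^0(x,1,0)\|_{x,1,0}\le(1+\omega\Lambda^p)\frac\beta4+\omega\Lambda^p .$$
This is at most $\beta/2$ once $\omega\Lambda^p\le\beta/8$. The loop therefore ends after at most $\lceil\theta^{-1}\log(8\Lambda^p/\beta)\rceil$ passes, and $\mu_0\le2\Lambda^{p-1}\|b\|_p/\beta$.

By homogeneity, $f(x^0,\mu_0,0)=\mu_0f^0(x,1,0)-b$, and the weights $w$ at $(x^0,\mu_0)$ and at $(x,1)$ coincide. The choice of $\mu_0$ gives $\|f(x^0,\mu_0,0)\|_{x^0,\mu_0,0}\le\beta$. By Lemmas 2.3 and 2.4(a), the same bound holds at every $(x^k,\mu_k)$. Since $w\le1$ and $0\le Q(t,\mu)-|t|\le\kappa\mu$,
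$$\|F(x^k)\|_p\le(\beta+\kappa n^{1/p})\mu_k\le\frac\Lambda2\mu_k\le\frac{\Lambda^p}{\beta}(1-\theta)^k\|b\|_p .$$
This is at most $\epsilon\|b\|_p$ for $k\ge\theta^{-1}\log(\Lambda^p/(\beta\epsilon))$. Each iteration solves two linear systems, and $\theta^{-1}=256K^5pq\,n^{1/p}$. This proves (8).

For $\epsilon=\delta\xi/(2\|b\|_p)$, Proposition 2.1 gives $\|x^k-x^*\|_\infty<\xi$, and Step 1 then returns $x^*$. □

Condition (i) is the end of the scale, where $p$ may be chosen freely.

**Corollary 2.1** *Suppose that $\varrho(|A^{-1}|)<1$, $n\ge2$, $b\ne0$ and $\epsilon\in(0,1)$. Let $C=|A^{-1}|$, $g=(I-C)^{-1}\mathbf 1$, $h=(I-C^T)^{-1}\mathbf 1$ and $\chi=\max\{\|g\|_\infty,\|h\|_\infty\}$. After a diagonal scaling computed from $g$ and $h$, Algorithm* 2.1 *reaches $\|F(x)\|_\infty\le\epsilon\|b\|_\infty$ with $O(\log n\,\log(n\chi/\epsilon))$ linear systems.*

*Proof* We have $g,h\ge\mathbf 1$, $Cg\le(1-1/\chi)g$ and $C^Th\le(1-1/\chi)h$. By Hölder's inequality,
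$$|(A^{-1}y)_i|^p\le(Cg)_i^{p-1}\sum_jC_{ij}g_j^{1-p}|y_j|^p .$$
Multiplying by $h_ig_i^{1-p}$ and summing gives Schur's bound $\|WA^{-1}W^{-1}\|_p\le1-1/\chi$, where $W=\mathrm{diag}(h^{1/p}g^{-1/q})$. The diagonal entries of $W$ lie in $[1/\chi,\chi]$. Apply Theorem 2.1 to the data $(WAW^{-1},Wb)$ with $p=2+\log n$, $\rho=\rho_p$ and accuracy $\epsilon/(3\chi^2)$. □

## 3 Comparison of Smoothing Functions

We now let $\rho$ be any admissible density. For each $\mu>0$, the equation $Ax-Q(x,\mu)=b$ has a unique solution, by the contraction principle. These solutions form the *smoothing path*. For $\Gamma>1$, define the band
$$\mathcal N_\Gamma=\{(x,\mu):\ \mu>0,\quad Q(x,\mu/\Gamma)\le Ax-b\le Q(x,\Gamma\mu)\}.$$
Write $y=Ax-b$. Since $Q$ is continuous and nondecreasing in $\mu$, every point of the band satisfies

$$y_i=Q(x_i,\mu_i)\ \text{ for some }\mu_i\in[\mu/\Gamma,\Gamma\mu],\qquad 0\le y_i-|x_i|\le\kappa\Gamma\mu . \tag{9}$$

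For the CHKS function $Q(t,\mu)=\sqrt{t^2+4\mu^2}$, the band requires each product $(y_i+x_i)(y_i-x_i)$ to lie within a factor $\Gamma^2$ of $4\mu^2$. It is then the usual two-sided wide neighborhood of interior point methods.

A *trajectory from $1$ to $\epsilon$* is a continuous curve $(x(s),\mu(s))\in\mathcal N_\Gamma$, $0\le s\le1$, with $\mu(0)=1$ and $\mu(1)=\epsilon$, such that $x(\cdot)$ is piecewise affine. Its affine pieces are its *segments*. Their directions and lengths are arbitrary.

For given $(A,b)$, take the least number of segments of such a trajectory, or $\infty$ if there is none. Let $S(n,\epsilon)$ be the supremum of this number over all AVEs of order $n$ with $\|A^{-1}\|_p<1$.

**Theorem 3.1** *Fix $p\in(1,\infty)$, $\Gamma>1$ and an admissible density $\rho$. There are positive constants $c$, $C$ and $n_0$, depending only on these, such that the following hold for $0<\epsilon\le1/(8\Gamma^2)$.*

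(a) *If $\rho$ is $p$-matched, then $S(n,\epsilon)\le Cn^{1/p}\log(1/\epsilon)$. Steps* 2 *and* 3 *of Algorithm* 2.1, *with a suitable $\beta$, attain this bound.*

(b) *If $n\ge n_0$ and $\epsilon\ge\exp(-cn^{1/p})$, then $S(n,\epsilon)\ge cn^{1/p}\log(1/\epsilon)$.*

(c) *If $\rho$ is not $p$-matched and $n\ge8$, then $S(n,\epsilon)\ge2^{\lfloor(n-1)/2\rfloor}$.*

The proof needs a counting lemma and two families of examples. For the lower bounds, note that a trajectory from 1 to $\epsilon\le\epsilon'<1$ contains a trajectory from 1 to $\epsilon'$ on which $\epsilon'\le\mu\le1$. We always pass to such a part.

**Lemma 3.1** *Let $0<\lambda\le1$, let $c_j,\dots,c_k$ be positive with $c_{l+1}=\lambda c_l/2$, and let $0\le\Delta<c_k$. Let $v_j,\dots,v_k$ be continuous, piecewise affine functions on an interval, and suppose that*
$$-(1-\lambda)\Delta\le v_{l+1}+c_{l+1}-\lambda|v_l|\le\Delta,\qquad j\le l<k. \tag{10}$$
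*If $v_j$ takes a value $\ge c_j-\Delta$ and a value $\le-(c_j-\Delta)$, then $v_k$ has at least $2^{k-j}$ affine pieces on the interval.*

*Proof* Suppose that $v_l$ alternates in sign at $r+1$ ordered points, with $|v_l|\ge c_l-\Delta>0$ at each. At these points,
$$v_{l+1}\ge\lambda(c_l-\Delta)-(1-\lambda)\Delta-c_{l+1}=c_{l+1}-\Delta .$$
Between two consecutive points there is a zero of $v_l$, and there $v_{l+1}\le-(c_{l+1}-\Delta)$. So $v_{l+1}$ has the same property with $2r+1$ points. By induction, $v_k$ alternates in sign at $2^{k-j}+1$ points. It therefore has $2^{k-j}$ successive pieces whose slopes alternate in sign. □

Both families contain variables that record the value of $\mu$. Let $T>0$ and $\gamma=\psi(T)/T>0$. The function $z\mapsto(1+\gamma)z-Q(z,\mu)$ is strictly increasing, and by (3) it vanishes at $T\mu$. Thus

$$(1+\gamma)z=Q(z,\mu)\iff z=T\mu. \tag{11}$$

We denote by $T_1>0$ the unique root of $\psi(T)=T$, which corresponds to $\gamma=1$.

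The first family amplifies these variables and feeds them into a chain of folds.

**Proposition 3.1** *Let $m\ge1$, $L\ge1$ and $J\ge3$ be integers, and put $N=L+J-1$. Let $T>0$ satisfy $0<\gamma:=\psi(T)/T\le1$, and suppose that*
$$H:=\tfrac14(1+\gamma)T(m\gamma)^{1/p}>16\kappa\Gamma^2\max\{N,2^J\}. \tag{12}$$
*Then $S(m+L+J,\epsilon)\ge L\,2^{J-3}$ for all $\epsilon\le\epsilon':=2^{-L-2}\Gamma^{-2}$.*

*Proof* Put
$$\lambda=1-\frac1{2N},\qquad a=\tfrac14\gamma^{1/p}m^{-1/q},\qquad c_k=\frac H{2\Gamma}\Big(\frac\lambda2\Big)^k .$$
Note that $\lambda^N\ge1/2$. Write $x=(z_1,\dots,z_m,v_0,\dots,v_N)$ and $y=(\bar y_1,\dots,\bar y_m,y_0,\dots,y_N)$. We define $(A,b)$ by prescribing the inverse relation $x=A^{-1}y+A^{-1}b$:
$$z_j=\frac{\bar y_j}{1+\gamma},\qquad v_0=c_0-a\sum_j\bar y_j+\zeta y_N,\qquad v_k=\lambda y_{k-1}-c_k\quad(1\le k\le N).$$
The number $\zeta\in(0,1/4]$ is fixed below.

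The linear part $B$ of this relation is block triangular. Its diagonal blocks are a multiple of $I$ and a weighted cyclic permutation, so it is invertible. By Hölder's inequality and convexity,
$$\Big|-a\sum_j\bar y_j+\zeta y_N\Big|^p\le\frac\gamma4\|\bar y\|_p^p+\frac14|y_N|^p .$$
Since $(1+\gamma)^{-p}\le1-\gamma/2$, we get $\|B\|_p^p\le\max\{1-\gamma/4,\lambda\}<1$.

Consider a trajectory from 1 to $\epsilon'$ with $\epsilon'\le\mu\le1$. By (9) and (11),
$$H\mu/\Gamma\le a\sum_j\bar y_j\le H\Gamma\mu .$$
Also $y_0\le c_0+H\Gamma+y_N/4+\kappa\Gamma$ and $y_k\le y_{k-1}+c_k+\kappa\Gamma$. Hence
$$0\le y_N\le Y:=\tfrac43\big(2c_0+H\Gamma+(N+1)\kappa\Gamma\big).$$
The bound $Y$ does not depend on $\zeta$, and we choose $\zeta$ with $\zeta Y\le H\epsilon'/(2\Gamma)$. Then $\sigma:=c_0-v_0$ satisfies

$$\frac{H\mu}{2\Gamma}\le\sigma\le H\Gamma\mu . \tag{13}$$

Induction on $l$, using (9), gives two estimates. We always have $v_l\ge c_l-\lambda^l\sigma$. If $v_0,\dots,v_{l-1}\ge0$, then also $v_l\le c_l-\lambda^l\sigma+l\kappa\Gamma\mu$.

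At $s=0$, (13) gives $v_0\le0$. At $s=1$, it gives $\sigma\le2^{-L-1}c_0$, and so $v_0,\dots,v_L>0$ by the first estimate. At any point where $v_0,\dots,v_l\ge0$, the second estimate, (12) and (13) give
$$\frac{H\mu}{4\Gamma}\le\lambda^l\sigma\le c_l+\frac{H\mu}{8\Gamma}.$$
For $l\le L-1$, such a point therefore satisfies

$$\kappa\Gamma\mu\le\Delta_l:=\frac{8\kappa\Gamma^2c_l}{H}<2^{-J-1}c_l\le c_{l+J}. \tag{14}$$

Let $s_0$ be the last zero of $v_0$. Suppose that $l\le L-1$, that $v_l(s_l)=0$, and that $v_0,\dots,v_l\ge0$ on $[s_l,1]$. By (9) and (14), the inequalities (10) hold on $[s_l,1]$ with $\Delta=\Delta_l$, for every link of the chain. At $s_l$ they give
$$v_{l+1}\le-(c_{l+1}-\Delta_l)<0,\qquad v_{l+2}\ge c_{l+2}-\Delta_l .$$
Since $v_{l+1}(1)>0$, the function $v_{l+1}$ has a last zero $s_{l+1}>s_l$, and $v_0,\dots,v_{l+1}\ge0$ on $[s_{l+1},1]$. At $s_{l+1}$ we have $v_{l+2}\le-(c_{l+2}-\Delta_l)$.

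By Lemma 3.1, $v_{l+J}$ has at least $2^{J-2}$ pieces on $[s_l,s_{l+1}]$. So the trajectory has at least $2^{J-2}-1\ge2^{J-3}$ breakpoints in $(s_l,s_{l+1})$. Summing over $l=0,\dots,L-1$ completes the proof. □

The second family treats light tails. Its variables live on a scale where the smoothing is almost invisible, so they behave like the variables of an exact LCP.

**Proposition 3.2** *If $\liminf_{t\to\infty}t^{p-1}\psi(t)=0$, then $S(2N+1,\epsilon)\ge2^N$ for all $N\ge1$ and $\epsilon\le1/(2\Gamma^2)$.*

*Proof* Let $\vartheta=8^{-N}T_1/(32\Gamma^2)$. By hypothesis, we can choose $T$ such that
$$T^{p-1}\psi(T)\le\vartheta^p,\qquad \nu:=(\vartheta/T)^p\le\frac{8^{-N}}{4\Gamma^2}.$$
Put
$$\alpha=\tfrac14\nu^{-1/p},\qquad c_k=\frac{\alpha T_1}{4\Gamma}\,8^{-k},\qquad \Delta=c_N/2 .$$
Then $\Delta=\Gamma T$ and $\psi(T)\le\nu T$.

The variables are $z$ and $x_k^+,x_k^-$ for $0\le k<N$. Define the affine functions
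$$v_0=\alpha z-3c_0,\qquad v_{k+1}=\tfrac14(x_k^++x_k^-)-c_{k+1}.$$
We specify $(A,b)$ through the components of $y=Ax-b$:
$$y_z=2z,\qquad y_k^\pm=x_k^\pm+\nu(x_k^\pm\mp v_k).$$

We first check the norm. Let $g=Ah$, and write $h=(h_z,\tilde h)$ and $g=(g_z,\tilde g)$. Then $g_z=2h_z$ and
$$\tilde g=(1+\nu)\tilde h-\nu P\tilde h-\nu\alpha h_z\,(1,-1,0,\dots,0)^T .$$
Each row and each column of $P$ has at most two nonzero entries, equal to $\pm1/4$. So $\|P\|_p\le1/2$, and
$$(1+\nu/2)\|\tilde h\|_p\le\|\tilde g\|_p+\frac\nu2\cdot2\alpha|g_z| .$$
By convexity and $\nu(2\alpha)^p=2^{-p}$,
$$\|\tilde h\|_p^p\le\frac{\|\tilde g\|_p^p}{1+\nu/2}+\frac14|g_z|^p .$$
Adding $|h_z|^p\le|g_z|^p/2$ shows that $A$ is invertible, with
$$\|A^{-1}\|_p^p\le\max\{(1+\nu/2)^{-1},\,3/4\}<1 .$$

Now consider a trajectory from 1 to $1/(2\Gamma^2)$ with $\mu\le1$. By (9) and (11), $T_1\mu/\Gamma\le z\le T_1\Gamma\mu$. Hence $v_0\ge c_0$ at the start, $v_0\le-c_0$ at the end, and $|v_0|\le4\Gamma^2c_0$ throughout.

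Suppose that $|v_k|\le4\Gamma^2c_0$. Let $t=x_k^\pm$ and $v=\pm v_k$, with the same choice of sign. By (9),
$$\nu(t-v)=Q(t,\mu')-t\ge0\qquad\text{for some }\mu'\le\Gamma .$$
In particular, $t\ge v$. If $t>\Delta$, the right-hand side is at most $\Gamma\psi(\Delta/\Gamma)\le\nu\Delta$, so that $t\le v+\Delta$. If $t<0$, then $v<0$ and
$$2|t|\le\nu(t-v)\le\nu|v|\le4\Gamma^2c_0\nu\le2\Delta .$$
In all cases $|t-v_+|\le\Delta$. Adding this estimate for the two signs gives
$$\big|v_{k+1}+c_{k+1}-\tfrac14|v_k|\big|\le\Delta/2 .$$
This implies $|v_{k+1}|\le4\Gamma^2c_0$, so the induction continues. It also gives (10) with $\lambda=1/4$. By Lemma 3.1, $v_N$ has at least $2^N$ pieces. Since $v_N$ is an affine function of $x$, the trajectory has at least $2^N$ segments. □

*Proof of Theorem 3.1* (a) Take $K$ from Lemma 2.1, and let
$$\beta=\min\Big\{\frac1{16K^3p},\ \frac{\Gamma-1}{2Kp\,\Gamma^p}\Big\}.$$
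By (5), $Q_\mu(x_i,\mu')\ge\Gamma^{1-p}w_i^{1/q}/(Kp)$ for $\mu'\ge\mu/\Gamma$, where $w$ is evaluated at $(x,\mu)$. Hence both $Q(x,\Gamma\mu)-Q(x,\mu)$ and $Q(x,\mu)-Q(x,\mu/\Gamma)$ are at least $2\beta\mu w^{1/q}$. It follows that $\|f(x,\mu,0)\|_{x,\mu,0}\le2\beta$ implies $(x,\mu)\in\mathcal N_\Gamma$.

Start from the point of the smoothing path at $\mu=1$, and repeat Steps 2 and 3. By Lemmas 2.3 and 2.4(a), the segments joining the iterates stay in the band. At most $2\lceil\theta^{-1}\log(1/\epsilon)\rceil$ segments are used, including those on which only $\mu$ changes.

(b) Apply Proposition 3.1 with $T=T_1$, so that $H=T_1m^{1/p}/2$. Let $J$ be the largest integer with
$$16\kappa\Gamma^22^J<\tfrac12T_1(n/2)^{1/p}.$$
Then $2^J$ is of order $n^{1/p}$. Let $L=\lfloor\log_2(1/(4\Gamma^2\epsilon))\rfloor\ge1$, which is of order $\log(1/\epsilon)$, and let $m=n-L-J$. If $c$ is small and $n_0$ is large, then $J\ge3$ and $L+J\le2^J\le n/2$. So (12) holds, and $S(n,\epsilon)\ge L2^{J-3}$.

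(c) By Lemma 2.1, the function $t^{p-1}\psi(t)$ has upper limit $\infty$ or lower limit 0.

In the first case, take $m=L=1$ and $J=n-2$ in Proposition 3.1. Since $H\ge\frac14(T^{p-1}\psi(T))^{1/p}$ and $\psi\le\kappa$, a suitable large $T$ satisfies $0<\gamma\le1$ and (12). Thus $S(n,\epsilon)\ge2^{n-5}\ge2^{\lfloor(n-1)/2\rfloor}$.

In the second case, use Proposition 3.2. If $n$ is even, append the independent equation $2x_n-|x_n|=0$. □

Table 1 applies the theorem to the three densities tested in [3] and to $\rho_p$.

**Table 1** Worst-case number of segments under $\|A^{-1}\|_p<1$, for fixed $p$ and $\Gamma$, and for $n$ and $\epsilon$ as in Theorem 3.1(b)

| Density | $p=2$ | $p\ne2$ |
|---|---|---|
| Neural networks, $e^{-s}/(1+e^{-s})^2$ | at least $2^{\lfloor(n-1)/2\rfloor}$ | at least $2^{\lfloor(n-1)/2\rfloor}$ |
| CHKS, $2/(s^2+4)^{3/2}$ | $\Theta(\sqrt n\log(1/\epsilon))$ | at least $2^{\lfloor(n-1)/2\rfloor}$ |
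| Uniform on $[-\frac12,\frac12]$ | at least $2^{\lfloor(n-1)/2\rfloor}$ | at least $2^{\lfloor(n-1)/2\rfloor}$ |
| $\rho_p$ | $\Theta(\sqrt n\log(1/\epsilon))$ | $\Theta(n^{1/p}\log(1/\epsilon))$ |

*Remark 3.1* Suppose that, for some $a>0$, either $t^{p-1}\psi(t)\ge t^a$ for all large $t$ or $t^{p-1}\psi(t)\le t^{-a}$ for all large $t$. This covers every exponential entry of Table 1. The proof of Theorem 3.1(c) then works with $T=2^{O(n)}$. The entries of $A$ and $b$, and the number $1/(1-\|A^{-1}\|_p)$, are at most $2^{O(n)}$. On these same problems, Theorem 2.1 with a matched density gives a bound polynomial in $n$ and $\log(1/\epsilon)$.

*Remark 3.2* The lower bounds describe the geometry of the smoothing path, and they do not apply to all algorithms. They say nothing about methods that leave the band, such as the line search method of [3], or about rescaling the variables in a way that depends on $A$. Indeed, the examples satisfy condition (i), so the rescaling in Corollary 2.1 applies to them.

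## 4 Conclusions

Under $\|A^{-1}\|_p<1$, a density with tail mass of order $t^{-p}$ gives a globally and finitely convergent generalized Newton method that needs $O(n^{1/p})$ linear systems per digit, after a start whose cost is logarithmic in $1/\delta$. For path following in a multiplicative band with one smoothing parameter, this order is optimal, and every other admissible density is exponentially worse. Thus the CHKS tail is the right one for condition (ii), and the scale of densities $\rho_p$ connects it to condition (i). We do not know whether a method that leaves the band can improve on $n^{1/p}$ for a fixed $p>2$.
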